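# Model Based Derivative Free Optimization without Geometry Steps: Convergence and the Value of Switching to Direct Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider interpolation-based trust region methods that make no attempt to control the geometry of their sample sets. Such control is widely regarded as indispensable for global convergence. We show that it is dispensable. A method that interpolates its last $n$ steps linearly, and evaluates only the minimizer of the model, satisfies $\liminf_k\|\nabla f(x_k)\|=0$ for every function that is bounded below and has a Lipschitz gradient. Its interpolation matrices stay nonsingular unless an exact tie occurs, in which case it switches to a direct search poll. We then determine what additional switches are worth. With $N$ model steps and $T$ polls, the method finds a gradient of norm $O((NT)^{-1/4})$. Already in two dimensions, no switching rule and no radius rule with bounded update factors improves this order. The evaluation complexity thus ranges from $\Theta(\epsilon^{-4})$ without switching to $\Theta(\epsilon^{-2})$ with frequent switching. Finally, we show that full rank does not suffice for quadratic interpolation, even with a convex objective and bounded model Hessians.

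## 1 Introduction

Derivative-free optimization (DFO) minimizes a function using its values alone. Local DFO algorithms fall into two broad families [5]. Direct search (DS) methods evaluate the objective along prescribed directions. Model-based trust region (TR) methods interpolate earlier values and evaluate the minimizer of the resulting model.

An interpolation model is guaranteed to be accurate only when its sample points are well spread, and the points produced by a descent method need not be. For this reason, model-based methods from Powell's COBYLA [11] onwards include geometry steps, which are evaluations chosen to improve the sample set. The convergence theory in [5] depends on these steps. So do the $O(\epsilon^{-2})$ complexity bounds of Garmanjani, Júdice and Vicente [7], Chaudhry and Scheinberg [3], and Chaudhry, Scheinberg and Sun [4].

Fasano, Morales and Nocedal [6] observed that a method without geometry steps performs well in practice. Scheinberg and Toint [12] then gave an example in which the sample points of that method collapse onto a line and the limit is not stationary. They concluded that geometry improvement cannot be eliminated completely. Their own convergent method exchanges points according to Lagrange polynomials and rebuilds the sample set when the model gradient is small.

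**Our Key Motivation:** Li and Kannan [9] recently proposed a hybrid TR-DS method with two unusual features. It checks only the rank of the interpolation matrix, and it limits the number of switches to DS. They argue that full rank is enough for the theory [9, Section 3.1]. Their analysis, however, uses error constants that are uniform over the iterations, and full rank does not provide these. This leaves two questions.

1. Can full rank alone guarantee convergence?
2. How much does a given number of switches to DS improve the model-based method?

**Contributions:** We answer both questions for a TR-DS method with linear models, and we show that the first answer changes for quadratic models.

- **Convergence without geometry (Theorem 4.6).** The method satisfies $\liminf_k\|\nabla f(x_k)\|=0$. It has no geometry step and no criticality step, and nothing is assumed about conditioning. Rank can be lost only after an exact tie (Proposition 3.1).
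- **The value of switching (Theorems 4.7 and 5.1).** With $N$ iterations and $T$ polls, including the initial one, the method finds a gradient of norm $O(n^{3/2}(NT)^{-1/4})$. The dependence on $N$ and $T$ is optimal, even among adaptive switching rules.
- **Failure for quadratic models (Theorem 5.2).** Full quadratic interpolation can converge to a nonstationary point of a convex function, although every matrix is nonsingular and every step passes the ratio test.

The main new tool is Lemma 4.2. It shows that the norm of the model gradient can fall below a previously observed slope only at a rate limited by the conditioning of the sample sets. Poor geometry therefore keeps the model gradient from vanishing, while good geometry makes it accurate. To our knowledge, this gives the first global convergence theorem for an interpolation-based TR method that neither controls poisedness nor assumes a bound on it.

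*Table 1: Treatment of geometry in model-based DFO.*

| Methodology | Geometry control | Guarantee |
|---|---|---|
| Classical TR [5, 7] | Model improvement and criticality steps | $O(\epsilon^{-2})$ |
| Powell-style TR [3, 4] | Maximization of Lagrange polynomials | $O(\epsilon^{-2})$ |
| Self-correcting TR [12] | Lagrange-based exchanges and criticality steps | First-order convergence |
| Quadratic TR [6] | None | Can fail [12], even at full rank (Theorem 5.2) |
| **This work, no scheduled switches** | **Rank only** | $\Theta(\epsilon^{-4})$ |
| **This work, $T=O(\epsilon^{-2})$ polls** | **Rank and $T$ polls** | $\Theta(\epsilon^{-4}/T)$ |

Section 2 fixes the setting, and Section 3 states the algorithm and studies its rank. Section 4 proves the upper bounds. Section 5 contains the two worst-case constructions, and Section 6 concludes.

*Table 2: Frequently used symbols.*

| Symbol | Description |
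|---|---|
| $g_k$, $d_k$ | model gradient and unit step direction |
| $a_k$ | observed slope along $d_k$ |
| $\rho_k$ | acceptance ratio |
| $\Delta_k$, $\delta_k$ | trust region radius and mesh size |
| $r_k$ | $\Delta_{k-n}+\dots+\Delta_k$, with $\Delta_j=0$ for $j<0$ |
| $N$, $T$ | numbers of iterations and of scheduled polls |

## 2 Problem setup and basic definitions

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2,$$
with access to exact values of $f$ only. Norms are Euclidean unless indicated otherwise.

### 2.1 Trust Region Methods

At iteration $k$ we use a linear model $m_k(x_k+s)=f(x_k)+g_k^\top s$. If $g_k\ne0$, its minimizer over $\|s\|\le\Delta_k$ is $s_k=\Delta_kd_k$. The direction, the observed slope and the ratio of actual to predicted reduction are
$$
d_k=-\frac{g_k}{\|g_k\|},\qquad a_k=\frac{f(x_k+s_k)-f(x_k)}{\Delta_k},\qquad \rho_k=-\frac{a_k}{\|g_k\|}. \tag{1}
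$$

### 2.2 Direct Search

A *poll* at $x_k$ with mesh size $\delta_k$ evaluates $f$ at $x_k+\delta_ke_i$ for the coordinate vectors $e_1,\dots,e_n$. It returns the direction-slope pairs
$$
\Big(e_i,\ \frac{f(x_k+\delta_ke_i)-f(x_k)}{\delta_k}\Big),\qquad i=1,\dots,n. \tag{2}
$$
Polls are used only to supply interpolation points. They do not move the iterate.

## 3 Algorithm

**Switching Method:** The algorithm stores the $n$ most recent direction-slope pairs, as in Wolfe's sequential secant method [14]. It switches to DS when these pairs no longer determine a step. Further switches may be scheduled, but convergence does not require them.

**Algorithm:** The following steps define Algorithm 1.

- Step 1: **Initialization.** Choose $x_0$, radii $0<\Delta_0\le\Delta_{\max}$, and parameters $\eta\in(0,1)$, $\mu>0$, $q\ge1$ and $\theta\in(0,1]$. Choose $\gamma_{\rm inc}>1>\gamma_{\rm dec}>0$ such that
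$$\gamma_{\rm inc}\gamma_{\rm dec}^{\,n}\ge1. \tag{3}$$
Repeat Steps 2–4 for $k=0,1,\dots$.

- Step 2: **Transition Check and DS Phase.** Poll with $\delta_k=\theta\Delta_k$ if $k=0$, if $g_{k-1}=0$, if the stored directions are linearly dependent, or if a switch is scheduled. After a poll, replace the stored pairs by (2), with $e_1$ the oldest.

- Step 3: **TR Phase.** Compute $g_k$ from the equations $g_k^\top d=a$, one for each stored pair $(d,a)$. If $g_k=0$, set $x_{k+1}=x_k$. Otherwise evaluate $f(x_k+s_k)$, store $(d_k,a_k)$ and discard the oldest pair. Set $x_{k+1}=x_k+s_k$ if $a_k<0$, and $x_{k+1}=x_k$ if not.

- Step 4: **Radius Update.** The iteration is *successful* if $\Delta_k\le\mu\|g_k\|^q$ and $\rho_k\ge\eta$. In that case set $\Delta_{k+1}=\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}$. Otherwise set $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.

For $q=1$, the success test is that of Bandeira, Scheinberg and Vicente [1], also used in [3, 4]. Condition (3) says that one success compensates for $n$ failures. It holds, for instance, with $\gamma_{\rm inc}=2$ and $\gamma_{\rm dec}=2^{-1/n}$. A condition of the same kind appears in probabilistic direct search [8].

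### 3.1 Conditioning and Interpolation

The stored steps form a tree on $n+1$ points, one of which is $x_k$, and $m_k$ is the linear interpolant of $f$ on these points. Discarding the oldest trial step removes its endpoint with the higher function value.

We say that iterations $j,\dots,k$ form a *run* if none of $j+1,\dots,k$ begins with a poll. In that case $g_j,\dots,g_{k-1}$ are nonzero. Write $t_l=1/\|g_l\|$. For indices $i<l\le i+n$ in a run, interpolation gives
$$
g_l^\top d_i=a_i,\qquad\text{and hence}\qquad d_i^\top d_l=-a_it_l\quad\text{if } g_l\neq0. \tag{4}
$$
This identity is exact for every $f$, and the whole analysis rests on it.

**Proposition 3.1 (Full Rank).** *Suppose that iteration $r$ begins with a poll whose $n$ slopes are nonzero, and that no later switch is scheduled. As long as $\rho_j\notin\{0,1\}$ for $j\ge r$, the model gradients are nonzero and the stored directions are linearly independent.*

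*Proof.* Label the poll pairs by $r-n,\dots,r-1$, and assign them $t_i=\rho_i=0$. The identities $d_i^\top d_l=-a_it_l$ and $\rho_i=-a_it_i$ then hold for these labels too.

Suppose that $d_{k-n},\dots,d_{k-1}$ are independent. Their slopes are nonzero, so $g_k\ne0$. Assume that $\sum_{l=i}^k\lambda_ld_l=0$ with $i>k-n$ and $\lambda_i\ne0$. The inner product with $d_{i-1}$ gives $\sum_{l=i}^k\lambda_lt_l=0$. The inner product with $d_i$ then gives
$$0=\lambda_i-a_i\sum_{l>i}\lambda_lt_l=\lambda_i(1-\rho_i),$$
which is a contradiction. $\square$

We call a zero slope, or a ratio exactly equal to one, a *tie*. In the absence of ties and scheduled switches, every evaluation after the initial $n+1$ is made at a model minimizer. The results of Section 4 hold whether or not ties occur.

## 4 Convergence analysis

We first show that any $n+1$ consecutive steps make progress when the model gradients are large compared with the radii. We then show that the model gradients cannot become small while the true gradient stays large.

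### 4.1 Preliminaries and Assumptions

**Assumption 1 (Lipschitz Gradients).** *The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.*

This assumption holds throughout the section. By the mean value theorem, every trial step $j$ with $k-n\le j\le k$ satisfies
$$|a_j-\nabla f(x_k)^\top d_j|\le Lr_k. \tag{5}$$
For $j=k$, Taylor's theorem improves the bound to $L\Delta_k/2$. If iteration $k$ begins with a poll, it also gives
$$\|g_k-\nabla f(x_k)\|\le\tfrac12\sqrt n\,L\Delta_k. \tag{6}$$
Let $\bar\rho_j$ denote the projection of $\rho_j$ onto $[0,1]$.

**Lemma 4.1 (Progress in $n+1$ Steps).** *If $g_{k-n},\dots,g_k$ are nonzero, then*
$$
\Big(\min_{k-n\le j\le k}\|g_j\|\Big)\prod_{j=k-n}^k(1-\bar\rho_j)\le2(n+1)Lr_k .
$$

*Proof.* Denote the minimum by $m$ and the product by $\Pi$. We may assume that every $\rho_j<1$. If one of these iterations, say $j$, begins with a poll, then
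$$(1-\rho_j)\|g_j\|=a_j-g_j^\top d_j\le nL\Delta_j,$$
and the claim follows. We may therefore assume that the iterations form a run.

The $n+1$ directions are dependent, so $\sum_j\lambda_jd_j=0$ for some $\lambda\ne0$. With all indices in $[k-n,k]$, define
$$
z_j=\sum_{i\le j}\lambda_id_i=-\sum_{i>j}\lambda_id_i,\qquad R_j=\sum_{i\le j}\lambda_ia_i,\qquad S_j=\sum_{i>j}\lambda_it_i .
$$
By (4),
$$
z_{j-1}^\top d_j=-t_jR_{j-1},\qquad z_j^\top d_j=a_jS_j,\qquad \|z_{j-1}\|^2=R_{j-1}S_{j-1}.
$$
The first two identities give $\lambda_j=a_jS_j+t_jR_{j-1}$. Hence
$$
R_j=(1-\rho_j)R_{j-1}+a_j^2S_j,\qquad S_{j-1}=(1-\rho_j)S_j+t_j^2R_{j-1}.
$$
Multiplying the second recurrence by $R_{j-1}$ yields
$$(1-\rho_j)S_jR_{j-1}=\|z_{j-1}\|^2-(z_{j-1}^\top d_j)^2\ge0 .$$
The two terms in the first recurrence therefore cannot have opposite signs, and $|R_j|\ge(1-\bar\rho_j)|R_{j-1}|$.

By (5), $|R_k|=\big|\sum_j\lambda_j(a_j-\nabla f(x_k)^\top d_j)\big|\le Lr_k\|\lambda\|_1$. It follows that $|R_j|\le Lr_k\|\lambda\|_1/\Pi$ for all $j$. Expanding $\|\sum_j\lambda_jd_j\|^2=0$ now gives
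$$
\|\lambda\|^2=2\sum_j\lambda_jt_jR_{j-1}\le\frac{2Lr_k\|\lambda\|_1^2}{m\Pi}\le\frac{2(n+1)Lr_k}{m\Pi}\|\lambda\|^2. \qquad\square
$$

Lemma 4.1 says nothing when the model gradient is small. This is the case that a criticality step normally handles. The next lemma takes the place of that step.

**Lemma 4.2 (Persistence of Slopes).** *Let iterations $j,\dots,k$ form a run, with $j<k$. There are numbers $\sigma_l\in(0,1]$, for $j+n\le l\le k$, such that*
$$
\sigma_l\|v\|^2\le4n^2\max_{l-n\le i<l}(v^\top d_i)^2\quad\text{for all }v\in\mathbb R^n, \tag{7}
$$
*and*
$$
\|g_k\|^2\ge a_j^2\prod_{l=j+n+1}^k(1-\sigma_l). \tag{8}
$$

*Proof.* If $k\le j+n$, then (8) follows from $g_k^\top d_j=a_j$. Now let $j+n\le l\le k$, so that $d_{l-n},\dots,d_{l-1}$ is a basis.

*Step 1: Cutting the basis.* For an index $c$ with $l-n\le c\le l-2$, set
$$U=\operatorname{span}(d_{l-n},\dots,d_c),\qquad V=\operatorname{span}(d_{c+1},\dots,d_{l-1}).$$
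Let $P$ be the orthogonal projector onto $U$. By (4), the vectors $g_{c+1},\dots,g_l$ have the same projection onto $U$, which we call $p(l,c)$. Let $h(l,c)$ be the point of least norm in the affine hull of $g_{c+1},\dots,g_{l-1}$. It is nonzero, because these vectors are independent.

Every $w\in V$ has the form $\sum_{i=c+1}^{l-1}\lambda_ig_i$. For such a vector, $Pw=(\sum_i\lambda_i)p$ and $h^\top w=(\sum_i\lambda_i)\|h\|^2$. The restriction of $P$ to $V$ thus has rank at most one and norm $\|p\|/\|h\|$. Write $D(i,i')$ for the Gram determinant of $d_i,\dots,d_{i'}$. The Schur complement formula gives
$$
\sigma(l,c):=1-\frac{\|p(l,c)\|^2}{\|h(l,c)\|^2}=\frac{D(l-n,l-1)}{D(l-n,c)\,D(c+1,l-1)}\in(0,1]. \tag{9}
$$
Define $\sigma_l=\min_c\sigma(l,c)$, and let $c_l$ be the largest minimizer.

*Step 2: Proof of (7).* Write $v=\sum_i\lambda_id_i$ in the basis. For a tail $w=\sum_{i>c}\lambda_id_i$ we have
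$$\|v\|^2\ge\|(I-P)w\|^2\ge\sigma_l\|w\|^2.$$
The bound $\|v\|^2\ge\sigma_l\|w\|^2$ also holds for the full and the empty tail. Taking differences of consecutive tails gives $|\lambda_i|\le2\|v\|/\sqrt{\sigma_l}$. Inserting this in $\|v\|^2=\sum_i\lambda_iv^\top d_i$ proves (7).

*Step 3: The minimizing cut never moves backwards.* We show that $c_{l+1}\ge c_l$ for $l<k$, by the usual argument for monotone minimizers [13]. This is clear if $c_l=l-n$. For $l+1-n\le c\le l-2$, formula (9) gives
$$
\frac{\sigma(l+1,c)}{\sigma(l,c)}=\frac{D(l+1-n,l)}{D(l-n,l-1)}\cdot
\frac{\operatorname{dist}^2\big(d_{l-n},\operatorname{span}(d_{l+1-n},\dots,d_c)\big)}{\operatorname{dist}^2\big(d_l,\operatorname{span}(d_{c+1},\dots,d_{l-1})\big)} .
$$
As $c$ increases, the span in the numerator grows and the span in the denominator shrinks. The ratio is therefore nonincreasing in $c$. Since $\sigma(l,c)\ge\sigma(l,c_l)$, we get $\sigma(l+1,c)\ge\sigma(l+1,c_l)$ for every admissible $c<c_l$. Hence $c_{l+1}\ge c_l$.

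*Step 4: A potential.* Let $\Phi_l=\|p(l,c_l)\|^2$. Then $a_{l-n}^2\le\Phi_l\le\|g_l\|^2$. By Step 3, $h(l+1,c_{l+1})$ is an affine combination of vectors $g_i$ with $c_l<i\le l$. Its projection onto $\operatorname{span}(d_{l-n},\dots,d_{c_l})$ is therefore $p(l,c_l)$. Consequently
$$\Phi_{l+1}=(1-\sigma_{l+1})\|h(l+1,c_{l+1})\|^2\ge(1-\sigma_{l+1})\Phi_l .$$
Iterating from $\Phi_{j+n}\ge a_j^2$ proves (8). $\square$

**Lemma 4.3 (Lower Bound on Model Gradients).** *Suppose that $\|\nabla f(x_k)\|\ge\epsilon>0$ for $k_0\le k\le N$, and that*
$$
\sum_{k=k_0}^N\Big(\frac{4nLr_k}{\|\nabla f(x_k)\|}\Big)^2\le\frac34. \tag{10}
$$
*If $g_{k_0}\neq0$, then $\|g_k\|\ge\min\{|a_{k_0}|/2,\ \epsilon/4\}$ for $k_0<k\le N$. If iteration $k_0$ begins with a poll, then $\|g_k\|\ge\epsilon/4$ for $k_0\le k\le N$.*

*Proof.* Call $k\in[k_0,N]$ *accurate* if $\|g_k-\nabla f(x_k)\|\le\frac12\|\nabla f(x_k)\|$. By (10), $L\Delta_k\le\|\nabla f(x_k)\|/(4n)$. Together with (6), this shows that every iteration beginning with a poll is accurate.

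At an accurate iteration, $\|g_k\|\ge\epsilon/2$, and the angle between $g_k$ and $\nabla f(x_k)$ is at most $\pi/6$. Hence
$$|a_k|\ge\tfrac{\sqrt3}{2}\|\nabla f(x_k)\|-\tfrac12L\Delta_k\ge\epsilon/2 .$$

Let $k>k_0$ be inaccurate. Let $j$ be the last accurate index in $[k_0,k]$, or $j=k_0$ if there is none. Then $j,\dots,k$ form a run. For $j+n<l\le k$, apply (7) to $v=\nabla f(x_l)-g_l$. We have $\|v\|>\frac12\|\nabla f(x_l)\|$, while $|v^\top d_i|\le Lr_l$ by (4) and (5). Therefore
$$\sigma_l\le\big(4nLr_l/\|\nabla f(x_l)\|\big)^2 .$$
Now (8) and (10) give $\|g_k\|^2\ge a_j^2/4$, and both claims follow. $\square$

**Lemma 4.4 (Lower Bound on Radii).** *If $\|g_k\|\ge m>0$ for $k_1\le k\le N$, then $\Delta_k\ge\gamma_{\rm dec}^{n+1}\bar\Delta$ in the same range, where*
$$\bar\Delta=\min\Big\{\Delta_{k_1},\ \mu m^q,\ \frac{(1-\eta)^{n+1}m}{2(n+1)^2L}\Big\}.$$

*Proof.* Suppose that iterations $i,\dots,i+n$ lie in the range and are all unsuccessful. Then either $\Delta_i>\mu m^q$, or all their ratios are below $\eta$. In the second case, Lemma 4.1 gives $m(1-\eta)^{n+1}\le2(n+1)^2L\Delta_i$. In both cases $\Delta_i\ge\bar\Delta$, which proves the claim for $k=i+n+1$.

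For any other $k$, there is an index $i\in[k-n,k]$ that either equals $k_1$ or directly follows a successful iteration in the range. By induction and (3), $\Delta_i\ge\gamma_{\rm dec}\bar\Delta$. The claim follows from $\Delta_k\ge\gamma_{\rm dec}^n\Delta_i$. $\square$

The next lemma is standard; compare [8].

**Lemma 4.5 (Summability).** *We have $\sum_k\Delta_k^{1+1/q}<\infty$. In particular, $\Delta_k\to0$ and $\sum_kr_k^2<\infty$.*

*Proof.* Let $p=1+1/q\le2$, and let $\mathcal S$ be the set of successful iterations. Each $k\in\mathcal S$ decreases $f$ by at least $\eta\mu^{-1/q}\Delta_k^p$, so $\sum_{k\in\mathcal S}\Delta_k^p<\infty$. It remains to sum the inequalities
$$(1-\gamma_{\rm dec}^p)\Delta_k^p\le\Delta_k^p-\Delta_{k+1}^p+\gamma_{\rm inc}^p\Delta_k^p\,\mathbf 1_{k\in\mathcal S}.\qquad\square$$

### 4.2 Convergence and Complexity

**Theorem 4.6 (Convergence without Geometry).** *Suppose Assumption 1 holds. For every schedule of switches, including the empty one, Algorithm 1 satisfies*
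$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0 .$$
*If $q=3$, then $\min_{k\le N}\|\nabla f(x_k)\|=O(N^{-1/4})$, with a constant that may depend on the sequence generated.*

*Proof.* Suppose that $\|\nabla f(x_k)\|\ge\epsilon>0$ for all large $k$. By Lemma 4.5, condition (10) holds for all large $k_0$ and all $N$.

If polls occur infinitely often, choose such a $k_0$ at a poll. Otherwise $g_k\ne0$ for all large $k$, so among any $n$ consecutive late slopes one is nonzero. In that case choose $k_0$ with $a_{k_0}\ne0$. Lemma 4.3 bounds $\|g_k\|$ away from zero for $k>k_0$. Lemma 4.4 then does the same for $\Delta_k$, which contradicts Lemma 4.5.

Now let $q=3$. If only finitely many iterations are successful, then $x_k$ converges geometrically. The limit is stationary by the first part, so the gradients decay geometrically.

Otherwise, let $j$ be the last successful iteration before $k$. Below, $c$ and $C$ denote positive constants independent of $k$ and $N$. The radii decrease geometrically from $j+1$ to $k$, so
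$$\eta(\Delta_j/\mu)^{1/3}\le\eta\|g_j\|\le-a_j\le\|\nabla f(x_k)\|+C\Delta_j .$$
Thus $\|\nabla f(x_k)\|\ge c\Delta_j^{1/3}$ for large $k$. Since $r_k\le C\Delta_k$ and $\Delta_k\le\gamma_{\rm inc}\Delta_j$, the $k$th term in (10) is $O(\Delta_k^{4/3})$. These terms are summable by Lemma 4.5.

Fix a successful $k_0$ for which (10) holds for all $N$, and put $\epsilon_N=\min_{k\le N}\|\nabla f(x_k)\|$. Lemmas 4.3 and 4.4 give $\|g_k\|\ge c\epsilon_N$ and $\Delta_k\ge c\epsilon_N^3$ for $k_0<k\le N$. Lemma 4.5 then yields $(N-k_0)\epsilon_N^4\le C$. $\square$

In particular, if $f$ is convex with bounded level sets, then $f(x_k)\to\min f$. The next theorem gives a uniform bound and shows the effect of scheduled switches.

**Theorem 4.7 (Complexity with $T$ Polls).** *Suppose Assumption 1 holds, and let $F>0$ be an upper bound on $f(x_0)-\inf f$. Let $K\ge25$ be a multiple of $n+1$, let $T\ge1$, and put $N=KT$. Define*
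$$
\epsilon=\frac{9(n+1)^{3/2}\sqrt{LF}}{(NT)^{1/4}},\qquad\Delta=\frac{\epsilon}{5n(n+1)L\sqrt K}.
$$
*Run Algorithm 1 with polls scheduled at $0,K,\dots,(T-1)K$, and with*
$$\Delta_0=\Delta_{\max}=\Delta,\quad\gamma_{\rm inc}=2,\quad\gamma_{\rm dec}=2^{-1/n},\quad\eta=\tfrac1{2n+2},\quad\mu\ge\Delta(4/\epsilon)^q.$$
*Then $\|\nabla f(x_k)\|\le\epsilon$ for some $k<N$.*

*Proof.* Suppose not. Since $r_k\le(n+1)\Delta$, the sum in (10) over each block of $K$ iterations is at most $16/25$. Each block begins with a poll, so Lemma 4.3 gives $\|g_k\|\ge\epsilon/4$ for all $k<N$.

For any $n+1$ consecutive iterations before $N$, Lemma 4.1 gives
$$\prod_j(1-\bar\rho_j)\le\frac{8(n+1)^2L\Delta}{\epsilon}=\frac{8(n+1)}{5n\sqrt K}\le\frac12 .$$
Hence $\sum_j\bar\rho_j\ge1/2$, and one of these iterations is successful. Every success therefore restores the radius to $\Delta$, and $\Delta_k\ge\Delta/2$ for all $k<N$.

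Iteration $j$ decreases $f$ by at least $\bar\rho_j\|g_j\|\Delta_j\ge\bar\rho_j\epsilon\Delta/8$. Summing over $N/(n+1)$ disjoint groups, we obtain
$$
F\ge\frac{N}{n+1}\cdot\frac{\epsilon\Delta}{16}=\frac{\sqrt{NT}\,\epsilon^2}{80n(n+1)^2L}>F,
$$
which is a contradiction. $\square$

In the absence of ties, these $N$ iterations use $1+N+nT$ evaluations. In all cases they use at most $1+(n+1)N$. With $T=1$, accuracy $\epsilon$ is reached in $O(n^6L^2F^2\epsilon^{-4})$ iterations. With $K$ fixed, the usual order $\epsilon^{-2}$ is recovered.

## 5 Worst-Case Evaluation

This section shows that the rate in Theorem 4.7 is sharp and that Theorem 4.6 does not extend to quadratic models.

### 5.1 Arbitrary Switching and Radius Rules

A *strategy* replaces Step 4 and the schedule of switches. At the start of each iteration, it chooses $\Delta_k$ and decides whether to poll, as a deterministic function of all values seen so far. We require only that $\Delta_{k+1}/\Delta_k\in[1/\gamma,\gamma]$ for a fixed $\gamma>1$. As in [2], we first prescribe the data and then fit a smooth function to them.

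**Theorem 5.1 (Lower Bound).** *Let $n=2$, $\gamma>1$ and $0<\theta\le1/(9\gamma)$. There is a constant $c>0$ with the following property. Let $N,T\ge1$, and consider any strategy that requests at most $T$ polls in its first $N$ iterations, including the initial poll. Then there is a smooth function $f$ with $L\le1$ and $f(x_0)-\inf f\le1$ such that*
$$\|\nabla f(x)\|\ge c\,(NT)^{-1/4}$$
*at every point $x$ evaluated in these iterations. No other polls occur on this function.*

*Proof.* The constants $c$ and $C$ below depend only on $\gamma$ and $\theta$. Take $x_0=0$, and put
$$\Gamma=\gamma^2,\qquad\kappa=\frac1{6\Gamma},\qquad e(\omega)=(\sin\omega,\cos\omega),\qquad G=-\epsilon e_2,$$
where $\epsilon\le1$ is chosen at the end. The true gradient will equal $G$ at every evaluated point. After each poll, the steps will zigzag and turn towards a direction orthogonal to $G$.

*Step 1: The angles.* Consider the iterations from a poll at iteration $r$ up to the next poll, and group them in pairs. Let $y_j=\Delta_{r+2j}/\epsilon$, so that $y_{j+1}/y_j\in[1/\Gamma,\Gamma]$. Starting from $\omega_0=\arctan y_0$ and $\psi_{-1}=0$, define
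$$
W_j=\max\{\kappa,\tan\omega_j\},\qquad \alpha_j=\arctan\min\{y_j,W_j\},
$$
$$
\psi_j=\omega_j-\alpha_j,\qquad\beta_j=\omega_j-\psi_{j-1},\qquad A_j=\tan\alpha_j\tan\beta_j .
$$
If $0<\beta_j<\pi/2$, there is a unique $\omega_{j+1}=\omega_j+\varphi_j\in(\omega_j,\pi/2)$ such that
$$\tan\omega_{j+1}\tan\varphi_j=A_j. \tag{11}$$
Then $\beta_{j+1}=\alpha_j+\varphi_j$ and $\tan^2\varphi_j\le A_j$. Expanding $\cos(\omega_{j+1}-\varphi_j)$ gives
$$
\cos\omega_j=(1+A_j)\cos\omega_{j+1}\cos\varphi_j,\qquad\text{so}\qquad\cos^2\omega_j\ge(1+A_j)\cos^2\omega_{j+1}. \tag{12}
$$

We prove by induction that
$$\varphi_j\le5\Gamma\alpha_j\qquad\text{and}\qquad\beta_{j+1}<\pi/2. \tag{13}$$
Note that $\psi_j<0$ forces $\alpha_j\le\kappa$. Also $\alpha_{j-1}\le\Gamma\alpha_j$, since $W_j$ is nondecreasing and $\arctan$ is concave on $[0,\infty)$.

- If $\psi_{j-1}\ge0$, then $\beta_j<\omega_{j+1}$, and (11) gives $\varphi_j\le\alpha_j$.
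- If $\psi_{j-1}<0$, then $\beta_j\le6\Gamma\alpha_{j-1}\le\min\{1,6\Gamma^2\alpha_j\}$. When $\alpha_j\ge\beta_j$, we again have $\varphi_j\le\alpha_j$. Otherwise both angles are at most $1$, and $\varphi_j^2\le A_j\le4\alpha_j\beta_j\le24\Gamma^2\alpha_j^2$.

Finally, $\beta_{j+1}\le\omega_{j+1}<\pi/2$ if $\psi_j\ge0$, and $\beta_{j+1}\le6\Gamma\kappa=1$ if $\psi_j<0$. This proves (13).

*Step 2: The answers.* Let $\hat g_j=-\epsilon\cos\omega_j\,e(\omega_j)$, which is the projection of $G$ onto $e(\omega_j)$. We answer the poll with the slopes $\hat g_0^\top e_i$. We answer iterations $k=r+2j$ and $k=r+2j+1$ with $a_k=\hat g_{j+1}^\top d_k$. These answers depend only on radii already chosen.

The resulting model gradients are
$$
g_{r+2j}=\hat g_j,\qquad g_{r+2j+1}=-\frac{\epsilon\cos\omega_j\cos\beta_j}{\cos(\beta_j-\alpha_j)}\,e(\psi_j).
$$
The first formula is immediate. For the second, the stored directions are $e(\psi_{j-1})$ and $e(\omega_j)$; for $j=0$, note that $e(\psi_{-1})=e_2$. The stated vector has the same inner product with $e(\psi_{j-1})$ as $\hat g_j$. By (12), it has the same inner product with $e(\omega_j)$ as $\hat g_{j+1}$.

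The step directions are thus $e(\omega_0),e(\psi_0),e(\omega_1),e(\psi_1),\dots$. Consecutive directions make angles in $(0,\pi/2)$, so rank is never lost. Both directions of pair $j$ lie within the angle $\beta_{j+1}<\pi/2$ of $e(\omega_{j+1})$. Hence every step is accepted, and
$$0<-a_k\le\epsilon\cos\omega_j. \tag{14}$$
The vector $\hat g_{j+1}-G$ is orthogonal to $e(\omega_{j+1})$ and has norm at most $\epsilon$. Using (13) and $\alpha_j\le y_j$, we obtain
$$
|a_k-G^\top d_k|\le\epsilon\sin\beta_{j+1}\le\min\{\epsilon,C\Delta_k\},\qquad
\|\hat g_0-G\|=\epsilon\sin\omega_0\le\min\{\epsilon,\Delta_r\}. \tag{15}
$$

*Step 3: The total decrease.* We first show that $y_j\le CW_j$. Consider a maximal stretch of indices with $y_j>W_j$. It does not contain $0$, so $y_j/W_j\le\Gamma$ at its first index. This ratio grows by a factor of at most $\Gamma$ per index. After the first index of the stretch, $A_j\ge W_{j-1}^2$, and (12) gives
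$$1+\tan^2\omega_{j+1}\ge(1+W_{j-1}^2)(1+\tan^2\omega_j).$$
Since $W_{j-1}\ge\kappa$, we have $\tan\omega_{j-1}\ge\Gamma$ after at most $C$ indices of the stretch. From then on $W_{j+1}\ge\Gamma W_j$, and the ratio stops growing.

It follows that $\tan\alpha_j\ge cy_j$ for all $j$. Since $\beta_0=\alpha_0$ and $\beta_j\ge\alpha_{j-1}$ for $j\ge1$, we get $A_j\ge cy_{j+1}^2$. By (12), $\sum_jA_j\cos^2\omega_{j+1}\le1$. As $y_0\cos\omega_0\le1$, we conclude that
$$\sum_jy_j^2\cos^2\omega_j\le C .$$
By (14) and the Cauchy–Schwarz inequality, a segment of $K$ iterations decreases the objective by at most $C\epsilon^2\sqrt K$. There are at most $T$ segments, of total length $N$. The total decrease is therefore at most $C\epsilon^2\sqrt{NT}$. A poll value lies at most $\delta_r\|\hat g_0\|\le\epsilon^2$ below the value at its center.

*Step 4: The function.* Let $u(x)=e(\pi/4)^\top x$ and $u_k=u(x_k)$. All step angles lie in $[-1/6,\pi/2]$, so $u_{k+1}-u_k\ge\Delta_k/2$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define
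$$
f_1(x)=G^\top x+\sum_{k<N}\Delta_k(a_k-G^\top d_k)\,\chi\Big(\frac{u(x)-u_k}{u_{k+1}-u_k}\Big).
$$
This function reproduces all trial values. At each point, at most one term of the sum has nonzero derivatives. Thus (15) gives $\|\nabla f_1\|\le C\epsilon$ and $\|\nabla^2f_1\|\le C$.

Near each iterate, $f_1$ is affine with gradient $G$. For $k<N$, this holds on the ball of radius $\Delta_k/(6\gamma)$ about $x_k$, and these balls are disjoint. At each poll point $x_r+\delta_re_i$, add a smooth bump of radius $\delta_r/2$ and height $\delta_r(\hat g_0-G)^\top e_i$, constant near its center. Since $\theta\le1/(9\gamma)$, the bumps lie in these balls, are disjoint, and avoid the iterates. By (15), they preserve both derivative bounds. The resulting function $f_2$ reproduces every answer and has gradient $G$ at every evaluated point.

Choose $\epsilon=c(NT)^{-1/4}$, with $c$ so small that all answers exceed $-1/2$. Let $f=\Psi\circ f_2$, where $\Psi\ge-1$ is a fixed smooth function with bounded first and second derivatives and $\Psi(t)=t$ for $t\ge-1/2$. Then $f(x_0)-\inf f\le1$, and $\|\nabla^2f\|\le C$ for a constant $C\ge1$ that does not depend on the strategy. To obtain $L\le1$, apply the construction to the strategy that sees all values divided by $C$, and use $f/C$. $\square$

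### 5.2 Quadratic Models

The next example is self-similar, in the spirit of McKinnon's example for the Nelder–Mead method [10]. Unlike the example in [12], it never loses rank.

Consider a TR method in $\mathbb R^2$ that interpolates a full quadratic at six points and solves its subproblem exactly. It accepts steps with $\rho_k\ge\eta$, and its radii satisfy $\Delta_{k+1}\ge\gamma_{\rm dec}\Delta_k$. An accepted point may replace the oldest point, the farthest point as in [6], or the point of highest value as in [9].

**Theorem 5.2 (Failure at Full Rank).** *Let $\Delta_0>0$ and $\eta,\gamma_{\rm dec}\in(0,1)$. There are six initial points and a convex $C^2$ function, with Lipschitz gradient and bounded level sets, for which this method behaves as follows. Every interpolation matrix is nonsingular, the model Hessians are positive definite and bounded, and every step has $\rho_k\ge\eta$. The iterates converge to a point where $\|\nabla f\|=1$.*

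*Proof.* For small $\lambda\neq0$ and $(s,t)$ near $(2,4)$, put
$$
\xi=\lambda^2(1-s\lambda^2),\qquad\nu=\xi^2(1+t\lambda^{11}),\qquad(z_0,\dots,z_6)=(1,\lambda,\lambda^2,\xi,\lambda\xi,\xi^2,\nu).
$$
These seven numbers are distinct. Define $C_i=z_i^6/\prod_{l\ne i}(z_i-z_l)$. Taking sixth divided differences of monomials gives
$$\sum_{i=0}^6C_i=1,\qquad\sum_{i=0}^6C_iz_i^{-j}=0\quad(j=1,\dots,6). \tag{16}$$

Each difference $z_i-z_l$ is a power of $\lambda$ times a polynomial that does not vanish at $(\lambda,s,t)=(0,2,4)$. The denominators of $C_1,\dots,C_6$ have the leading terms
$$-\lambda^5,\quad s\lambda^{11},\quad-s\lambda^{11},\quad\lambda^{11},\quad t\lambda^{23},\quad-t\lambda^{23}.$$
Hence $(C_1,\dots,C_6)/\lambda$ extends analytically to $\lambda=0$, with value $(-1,\,1/s,\,-1/s,\,0,\,1/t,\,-1/t)$. Consider the equations
$$C_1+2C_2+C_4=0,\qquad C_3+C_4+2C_5=0. \tag{17}$$
After division by $\lambda$, they reduce at $\lambda=0$ to $-1+2/s=0$ and $-1/s+2/t=0$. The solution $(2,4)$ is nondegenerate. By the implicit function theorem, (17) has a solution $(s,t)$ that tends to $(2,4)$ as $\lambda\to0$. We take $\lambda<0$, so that $0<\nu<\xi^2<\xi<\lambda^2$.

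Define $p_1,p_2>2$ by $|\lambda|^{p_1}=\xi$ and $|\lambda|^{p_2}=\nu$. Let
$$f(u,v)=\big(|u|^{p_1}+|u|^{p_2}\big)+\big(v+\max\{0,-v-1\}^3\big),$$
where each bracket is continued outside $[-2,2]$ by its second-order Taylor polynomials at the endpoints. This function has the stated regularity, and $\nabla f(0,0)=(0,1)$. The points $y_k=(\lambda^k,-\xi^k)$, $k\ge0$, satisfy $f(y_k)=\nu^k$. We start with the set $\{y_0,\dots,y_5\}$ and the iterate $y_5$.

Suppose that the current set is $\{y_{k-6},\dots,y_{k-1}\}$. Use the coordinates $U=u/\lambda^k$ and $V=-v/\xi^k$. At $y_{k-j}$, the monomials $1,U,U^2,V,UV,V^2$ take the values $z_0^{-j},\dots,z_5^{-j}$. The interpolation matrix is therefore a scaled Vandermonde matrix, and it is nonsingular. By (16), the model is
$$m=-\frac{\nu^k}{C_6}\big(C_0+C_1U+C_2U^2+C_3V+C_4UV+C_5V^2\big).$$
The quadratic part of $m/\nu^k$ does not depend on $k$ and tends to $2U^2+V^2$ as $\lambda\to0$. The model is thus strictly convex for small $|\lambda|$. By (17), its minimizer is $(U,V)=(1,1)$, which is $y_k$. In the original variables, its Hessian entries are constant multiples of $(\nu/\lambda^2)^k$, $(\nu/(\lambda\xi))^k$ and $(\nu/\xi^2)^k$, so they are bounded.

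For small $|\lambda|$, the step has length at most $2|\lambda|^{k-1}\le\gamma_{\rm dec}^{k-6}\Delta_0$, so it lies in the trust region. By (16), $m(y_k)=\nu^k(1-1/C_6)$. The acceptance ratio therefore equals
$$\frac{1-\nu}{1-\nu+\nu/C_6}=1+O(|\lambda|^3)$$
at every iteration, and it exceeds $\eta$ for small $|\lambda|$. The point $y_{k-6}$ is at once the oldest, the farthest and the highest, so it is discarded. By induction, the iterates are $y_k\to(0,0)$. $\square$

## 6 Conclusion and future research

We have shown that a trust region method with linear interpolation on its last $n$ steps converges under a rank check alone. Geometry control affects its speed: $N$ iterations with $T$ polls give a worst-case gradient norm of order $(NT)^{-1/4}$. This establishes the principle proposed by Li and Kannan [9] for linear models and quantifies the benefit of switching. Theorem 5.2 shows that the principle fails for quadratic models.

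Several questions remain open. Our analysis uses exact function values, condition (3), and the rule of discarding the oldest step. It does not show that the whole sequence of gradients tends to zero. The lower bound is two-dimensional, so it does not determine the best dependence on $n$. Finally, both worst-case examples are finely tuned. It would be valuable to know whether small random perturbations remove them, since this could explain the good performance reported in [6].
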